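# What the loop areas of a Duhem hysteresis operator determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a scalar Duhem operator can be recovered from the signed areas of its steady loops. Under Babuška's monotonicity conditions, the two branches of a simple loop meet at an input value exactly when the area is additive under splitting the input range at that value. The areas therefore locate the crossings of every butterfly loop and orient its wings. Next we consider $C^2$ vector fields whose derivatives in the output satisfy these conditions strictly. The areas for inputs with two maxima per period then determine both fields on the region swept by the simple loops, up to adding a function of the input to the output. For analytic fields with a nonzero simple loop area, this holds everywhere. One maximum per period is not enough: on a relatively compact input range, every $C^\infty$ operator of this class with a nonzero simple loop area shares all its simple loop areas with an infinite-dimensional family of inequivalent operators.

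## I. INTRODUCTION

A hysteretic element driven by a periodic input typically settles on a closed curve in the input-output plane. When input and output are work-conjugate, the area of this curve is the energy lost per cycle [1]. Its dependence on the amplitude and bias of the input is a standard object of measurement and prediction in magnetism [2].

The Duhem model describes hysteresis by two vector fields, one for rising and one for falling input [3], [4]. Convergence to a periodic response has been established for the semilinear model [5] and for Babuška's model [6]. Loop orientation has been related to dissipativity [7], and identification has been studied within parametrized families, for instance in [8]. Vasquez-Beltran, Jayawardhana and Peletier [9] showed that Babuška's monotonicity conditions give convergence for general scalar Duhem operators under *simple* periodic inputs, which have one maximum per period. They also showed that the limiting loop can be a butterfly, and they proposed identification of such operators as a next step. Self-crossing loops are studied from other viewpoints in [10], [11].

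The signed area seems a poor summary of a butterfly, because the two wings contribute with opposite signs. In [12], butterfly operators are even defined by the existence of a loop with zero signed area. This raises the question studied here: *if only the signed areas of the steady loops are known, what is known about the operator?* For the Preisach model the answer is classical. The area of a simple loop is an integral of the weighting function over a triangle, so two differentiations recover a continuous weight [1], [12]. For the Duhem model, the area depends nonlinearly on two unknown functions of two variables through a periodic boundary value problem. We know of no earlier nonparametric uniqueness result for this problem.

Our first contribution, in Section III, needs only continuous fields, an anhysteresis function and the non-strict conditions of [9]. Let $W(a,b)$ be the signed area for the simple input with range $[a,b]$. We prove that $W(a,b)-W(a,c)-W(c,b)$ has the same sign as the gap between the rising and falling branches at $c$. Thus the areas give the input values of all crossings, and the orientation and area of every wing.

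Our second and main contribution is in Section IV. There the fields are $C^2$, and their derivatives in the output satisfy Babuška's conditions strictly. We prove that the areas for inputs with two maxima per period determine both fields on the region swept by the simple loops. The only ambiguity there is the addition of a function of the input to the output. No genericity assumption is needed, and the loops may have any number of wings. For analytic fields with a nonzero simple loop area, the conclusion holds everywhere. The number two is optimal. On a relatively compact input range, every $C^\infty$ operator of this class with a nonzero simple loop area has an infinite-dimensional family of nontrivial deformations that preserve all simple loop areas.

The problem is analogous to marked length spectrum rigidity [13], although we use no result from that theory. Our tools are the adjoint equation and the sweep substitution of optimal control [14]. We show that certain second variations of the area factor into a form describing the state and a form describing the adjoint. The main step is to tell the two factors apart.

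## II. PRELIMINARIES

**Notation.** Inputs take values in an open interval $I\subseteq\mathbb R$. We put $\Delta=\{(a,b)\in I^2: a<b\}$. A subscript $u$ or $y$ denotes a partial derivative.

The Duhem operator $\Phi$ with fields $f_1,f_2:I\times\mathbb R\to\mathbb R$ is defined by

$$
\dot y=\begin{cases}f_1(u,y)\,\dot u,&\dot u\ge 0,\\ f_2(u,y)\,\dot u,&\dot u<0.\end{cases}\tag{1}
$$

We write $D=f_1-f_2$ and use two sets of hypotheses.

**(A)** The fields are continuous, $f_1$ is nonincreasing in $y$, and $f_2$ is nondecreasing in $y$. There is a continuous *anhysteresis function* $\alpha$ with $D(u,\alpha(u))=0$ on $I$.

**(B)** In addition to (A), the fields are $C^2$ and $\partial_yf_1<0<\partial_yf_2$.

The monotonicity in (A) is Babuška's condition as used in [9]. Under (B), the function $\alpha$ is $C^2$, and $D$ vanishes exactly on its graph $\mathcal A$.

Since (1) is rate-independent, a piecewise monotone periodic input is described by its reversal values. A *$k$-peak cycle* is a vector $v\in I^{2k}$ with

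$$v_1<v_2>v_3<\dots<v_{2k}>v_1 .$$

Its *legs* are the monotone passages from $v_j$ to $v_{j+1}$, with indices taken cyclically. A *steady loop* is a solution of (1) that closes after one period. Its *area* is

$$
W(v)=\oint y\,du .\tag{2}
$$

One-peak cycles and their loops are called *simple*. The loop of $(a,b)\in\Delta$ has a rising branch $y_+(u;a,b)$ and a falling branch $y_-(u;a,b)$. They join at the *tips* $(a,\gamma(a,b))$ and $(b,\zeta(a,b))$. The *gap* is $g=y_+-y_-$, so that $W(a,b)=\int_a^b g\,du$.

The existence argument in the next lemma is that of [9, Sec. III], which treats simple cycles.

**Lemma 2.1.** *Assume (A).*

*a) The difference of two outputs for the same input has nonincreasing modulus in time. In particular, it does not change sign.*

*b) Every cycle has a steady loop. Two steady loops of one cycle differ by a constant, so $W$ and $g$ are well defined.*

*c) Under (B), the steady loop is unique, attracts every solution, and depends on $v$ in a $C^2$ manner.*

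**Proof.** Monotonicity gives $\frac{d}{dt}(y-\bar y)^2\le0$, which proves a). It also gives

$$
\tfrac{d}{dt}|y|\le \max_i|f_i(u,0)|\,|\dot u| .\tag{3}
$$

Hence the period map $P$ is defined and continuous on $\mathbb R$. If an output stays above the graph of $\alpha$ for a period, then $P(y_0)-y_0\le\oint f_1(u,\alpha(u))\,du=0$. If it meets the graph, then (3) bounds $|P(y_0)|$ independently of $y_0$. So $P(y_0)\le y_0$ for large $y_0$, and similarly $P(-y_0)\ge -y_0$. Thus $P$ has a fixed point. By a) and periodicity, the difference of two steady loops is constant.

Under (B) we have $0<P'<1$. This and the implicit function theorem give c). $\square$

One ambiguity cannot be removed. Replacing $y$ by $y+r(u)$, with $r\in C^1(I)$, changes no area and produces the fields $\tilde f_i$ given by

$$
\tilde f_i\big(u,y+r(u)\big)=f_i(u,y)+r'(u),\qquad i=1,2.\tag{4}
$$

We call this change a *shear*.

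## III. THE ADDITIVITY PROPERTY OF SIMPLE LOOPS

### A. Crossings and areas

If the branches of a loop meet at $c$, each half is itself a steady loop, and so the area is additive at $c$. The converse also holds.

**Proposition 3.1.** *Assume (A), and let $a<c<b$ lie in $I$. There is $\kappa\in(0,b-a)$ such that*

$$
W(a,b)-W(a,c)-W(c,b)=\kappa\,\big(y_+(c;a,b)-y_-(c;a,b)\big).\tag{5}
$$

**Proof.** Let $g$, $g^L$ and $g^R$ be the gaps of the cycles $(a,b)$, $(a,c)$ and $(c,b)$. Put $\phi=g-g^L$ on $[a,c]$ and $\phi=g-g^R$ on $[c,b]$. Then $\phi$ is continuous, $\phi(a)=\phi(b)=0$ and $\phi(c)=g(c)$. Its integral is the left side of (5).

On $[c,b]$, put $e_\pm=y_\pm(\cdot;a,b)-y_\pm(\cdot;c,b)$, so that $\phi=e_+-e_-$. These functions are the difference of two outputs as the input moves from $c$ to $b$ and back. By Lemma 2.1 a), they are both nonnegative or both nonpositive. Moreover, $|e_+|$ is nonincreasing in $u$ and $|e_-|$ is nondecreasing in $u$. Hence $\phi$ is monotone on $[c,b]$. The excursion from $c$ to $a$ and back shows in the same way that $\phi$ is monotone on $[a,c]$.

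If $g(c)=0$, then $\phi\equiv0$ and any $\kappa$ will do. Otherwise $\phi/g(c)$ is continuous with values in $[0,1]$. It equals $1$ at $c$ and $0$ at both ends, and its integral is the required $\kappa$. $\square$

A *wing* is the part of a simple loop over a component $(c,c')$ of $\{g\neq0\}$. It is itself a steady loop of $(c,c')$, so its area is $W(c,c')$. This gives the following consequence.

**Corollary 3.2.** *Let two operators satisfying (A) have the same simple loop areas. Then, for every simple input, their branches meet at the same input values, and corresponding wings have the same orientation and area.*

Preisach operators need not obey (5). Take a relay with thresholds $\pm1$ and weight $1$, together with a relay with thresholds $\pm2$ and weight $-1$. The branches for the range $[-3,3]$ meet at $0$. However, $|W(-3,3)|=4$ while $W(-3,0)=W(0,3)=0$. Thus (5) can also serve to test whether a family of butterfly loops comes from a Duhem operator satisfying (A).

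### B. Case example: fields built from two level curves

The butterfly examples of [9] have the form

$$
f_1=c_1(u)-y,\qquad f_2=y-c_2(u),\tag{6}
$$

with smooth $c_1,c_2$. Here $\alpha=(c_1+c_2)/2$. Put $z_\pm=y_\pm-\alpha$ and $F=(c_1-c_2)/2-\alpha'$. Then

$$
z_\pm'=F\mp z_\pm,\qquad g'=-(z_++z_-),\qquad g''=g-2F .\tag{7}
$$

The function $\phi$ in the preceding proof therefore solves $\phi''=\phi$ on each side of $c$. Integrating it gives

$$
y_+(c)-y_-(c)=\frac{W(a,b)-W(a,c)-W(c,b)}{\tanh\frac{c-a}{2}+\tanh\frac{b-c}{2}} .
$$

For these operators, three areas give the exact gap at any input value.

## IV. RECOVERY OF THE DUHEM OPERATOR FROM ITS AREAS

Throughout this section all operators satisfy (B). The reflection $u\mapsto-u$ replaces $(f_1,f_2)$ by $(-f_2(-u,y),-f_1(-u,y))$. It preserves (B), exchanges the two branches and the two tips, and changes the sign of every area. We use it to avoid repeating symmetric arguments.

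### A. Variation of the reversal values

Fix a cycle $v$ and its steady loop. Let $f$ stand for $f_1$ on rising legs and for $f_2$ on falling legs. A prime denotes $d/du$ along a leg, and a subscript $j$ denotes evaluation at the $j$-th reversal. For points $s,t$ of the cycle, put

$$G(s,t)=\exp\int_s^t f_y\,du,$$

where the integral follows the cycle forward from $s$ to $t$. The value for one full turn is the multiplier $\mu\in(0,1)$.

Since $\mu\ne1$, the linear equations

$$
p'=-f_y\,p-1,\qquad q'=-2f_y\,q-f_{yy}\,p\tag{8}
$$

have unique solutions that are continuous at the reversals and close after one period. Along the loop we define

$$
m=Dp,\qquad M=D_y\,p+Dq .
$$

**Lemma 4.1.** *Let $\partial_j=\partial/\partial v_j$. Let $t$ be a point with a fixed input value on a fixed leg, other than the $j$-th reversal. Then*

$$
\partial_jy(t)=\frac{(-1)^j}{1-\mu}\,D_j\,G(j,t),\tag{9}
$$

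$$
\partial_jm(t)=\frac{(-1)^j}{1-\mu}\Big(D_j\,G(j,t)\,M(t)+D(t)\,G(t,j)\,M_j\Big),\tag{10}
$$

$$
\partial_jW=(-1)^jm_j .\tag{11}
$$

**Proof.** Put $w=\partial_jp-q\,\partial_jy$. On each leg, differentiation of $y'=f$ and use of (8) give

$$(\partial_jy)'=f_y\,\partial_jy,\qquad w'=-f_y\,w .$$

Both functions are continuous at all reversals except the $j$-th. Let $[\,\cdot\,]$ denote the value just after that reversal minus the value just before it. Differentiating the matching conditions for $y$ and $p$ gives

$$[\partial_jy]=(-1)^jD_j,\qquad [\partial_jp]=-(-1)^j(D_yp)_j .$$

Hence $[w]=-(-1)^jM_j$. Solving the two homogeneous equations with these jumps gives (9) and

$$w(t)=\frac{(-1)^j}{1-\mu}\,G(t,j)\,M_j .$$

Since $\partial_jm=M\,\partial_jy+Dw$, formula (10) follows.

When (2) is differentiated, the endpoint terms of the two legs at $v_j$ cancel. Also $(p\,\partial_jy)'=-\partial_jy$. Therefore $\partial_jW=\oint\partial_jy\,du=p_j[\partial_jy]$, which is (11). $\square$

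### B. The family of simple loops

For a simple loop, subscripts $a,b$ denote values at the tips, and subscripts $\pm$ denote functions on the branches. Define

$$
G_+(u)=\exp\int_a^u\partial_yf_1(s,y_+(s))\,ds,\qquad G_-(u)=\exp\Big(-\int_a^u\partial_yf_2(s,y_-(s))\,ds\Big).
$$

Put $\mu_1=G_+(b)$ and $\mu_2=G_-(b)$, so that $\mu=\mu_1\mu_2$. We introduce four one-forms on $\Delta$:

$$
\begin{aligned}
\theta_1&=-D_a\,da+\mu_2D_b\,db, &\qquad \omega_1&=-\mu_2M_a\,da+M_b\,db,\\
\theta_2&=-\mu_1D_a\,da+D_b\,db, &\qquad \omega_2&=-M_a\,da+\mu_1M_b\,db .
\end{aligned}
$$

With differentials taken in $(a,b)$ at fixed $u\in(a,b)$, Lemma 4.1 gives

$$
(1-\mu)\,dy_+=G_+\theta_1,\tag{12}
$$

$$
(1-\mu)\,dm_+=M_+G_+\,\theta_1+\frac{\mu_1D_+}{G_+}\,\omega_1,\tag{13}
$$

$$
(1-\mu)\,dm_-=\frac{\mu_2M_-}{G_-}\,\theta_2+D_-G_-\,\omega_2 .\tag{14}
$$

Since $\gamma=y_+(a;a,b)$, formula (12) also gives

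$$
d\gamma-f_1(a,\gamma)\,da=\frac{\theta_1}{1-\mu},\qquad d\gamma-f_2(a,\gamma)\,da=\frac{\mu_2\,\theta_2}{1-\mu}.\tag{15}
$$

In particular, $\partial_b\gamma=\mu_2D_b/(1-\mu)$. Let $\Delta^*$ be the open subset of $\Delta$ on which $D_aD_b\ne0$.

**Lemma 4.2.** *The following statements hold.*

*a) Each of $p_+$ and $p_-$ has at most one zero in $[a,b]$, and $p_a>0>p_b$.*

*b) The function $D_+$ has a zero in $(a,b)$.*

*c) As $a,b\to c\in I$, the loop shrinks to the point $(c,\alpha(c))$.*

*d) Every point of a simple loop that is not on $\mathcal A$ is a tip of a simple loop.*

*e) The set $\Delta^*$ is dense in $\{D_a\neq0\}\cup\{D_b\neq0\}$. It is nonempty if some simple loop area is nonzero.*

**Proof.** a) At a zero of $p_\pm$, the derivative is $-1$. So there is at most one zero, with positive values to its left and negative values to its right. If $p_b\ge0$, then $p_\pm>0$ on $[a,b)$. There

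$$(p_+-p_-)'=-(\partial_yf_1)\,p_++(\partial_yf_2)\,p_->0,$$

which contradicts $p_+=p_-$ at both tips. The case $p_a\le 0$ is excluded in the same way.

b) We have $g'=D_++\beta g$, where $\beta=\int_0^1\partial_yf_2(u,y_-+sg)\,ds$. Since $g(a)=g(b)=0$, it follows that $\int_a^be^{-\int_a^u\beta}D_+\,du=0$.

c) By b), the loop meets $\mathcal A$. By (3), it stays in a bounded set. Its slopes are therefore bounded, and its diameter is $O(b-a)$.

d) By reflection, it suffices to consider a point $(c,y_+(c))\notin\mathcal A$ with $a<c<b$. If $g(c)=0$, it is a tip of the loop of $(a,c)$. Otherwise it lies on a wing. Since $D\neq0$ at this point, the solution of $x'=f_2(u,x)$ through it enters the interior of the wing on one side of $c$. By uniqueness for this equation, it cannot meet $y_-$. It must therefore meet $y_+$ again before reaching the end of the wing. Between the two meetings, $y_+$ and $x$ form a simple steady loop.

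e) If $D_a=0$ on an open set, then $\gamma=\alpha(a)$ there. Hence $\partial_b\gamma=0$, and so $D_b=0$ there. This and its reflected version prove the density. If $\Delta^*$ is empty, then $D_b\equiv0$, so $\partial_bW\equiv0$ by (11). By c), all simple loop areas vanish. $\square$

### C. Inputs with two peaks

The doubled cycle $(a,b,a,b)$ is an interior point of the set of two-peak cycles. Let $W_{ij}=\partial_i\partial_jW$ at this cycle, and define the quadratic forms

$$
Q_1=W_{13}\,da^2+2W_{12}\,da\,db+W_{24}\,db^2,\qquad Q_2=W_{13}\,da^2+2W_{14}\,da\,db+W_{24}\,db^2 .
$$

**Lemma 4.3.** *The two-peak areas determine the functions $m_\pm(u;a,b)$, the sets $\{D_a=0\}$ and $\{D_b=0\}$, and the forms $Q_1,Q_2$. Moreover,*

$$
Q_i=\frac{2\mu_i}{1-\mu^2}\,\theta_i\,\omega_i,\qquad i=1,2.\tag{16}
$$

**Proof.** Let $a<u<b$. As $\varepsilon\downarrow0$, the period map of $(a,u,u-\varepsilon,b)$ converges to that of $(a,b)$, whose multiplier is less than one. So the steady loop and the periodic solution $p$ converge too. By (11),

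$$m_+(u)=\lim_{\varepsilon\downarrow0}\partial_2W(a,u,u-\varepsilon,b).$$

In the same way, $m_-(u)=\lim_{\varepsilon\downarrow0}\partial_4W(a,b,u-\varepsilon,u)$. The values $m_a,m_b$ follow by continuity. By Lemma 4.2 a), they vanish exactly when $D_a$ and $D_b$, respectively, vanish.

By uniqueness, the functions $y,p,q$ of the doubled cycle are those of the simple cycle, repeated twice. The multiplier is $\mu^2$, and

$$G(1,2)=\mu_1,\qquad G(2,1)=\mu\mu_2,\qquad G(1,4)=\mu\mu_1,\qquad G(4,1)=\mu_2 .$$

Between the two minima, and between the two maxima, $G$ equals $\mu$. Formulas (10) and (11) now give

$$
\begin{aligned}
(1-\mu^2)W_{13}&=2\mu D_aM_a, &\quad (1-\mu^2)W_{12}&=-\mu_1D_aM_b-\mu\mu_2D_bM_a,\\
(1-\mu^2)W_{24}&=2\mu D_bM_b, &\quad (1-\mu^2)W_{14}&=-\mu\mu_1D_aM_b-\mu_2D_bM_a .
\end{aligned}
$$

Expanding the products $\theta_i\omega_i$ proves (16). $\square$

In the next two lemmas, $\Phi$ and $\tilde\Phi$ are operators with the same two-peak areas, and a tilde marks the objects belonging to $\tilde\Phi$. By Lemma 4.3, they share $m_\pm$, $Q_1$, $Q_2$ and $\Delta^*$. We first show that the factors in (16) cannot be interchanged, and that nothing is lost where the forms $Q_i$ vanish.

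**Lemma 4.4.** *At every point of $\Delta^*$ we have $\ker\theta_i=\ker\tilde\theta_i$ for $i=1,2$.*

**Proof.** By reflection, it suffices to treat $i=1$. The slopes $db/da$ of $\ker\theta_1$ and $\ker\theta_2$ are

$$
s_1=\frac{D_a}{\mu_2D_b},\qquad s_2=\mu\,s_1 .
$$

They are finite and nonzero on $\Delta^*$. Suppose that the open set $U=\{\tilde s_1\ne s_1\}\subseteq\Delta^*$ is nonempty.

*Step 1: $M_a=M_b=0$ on $U$.* Suppose that this fails at a point of $U$. There $\omega_1$ and $\omega_2$ are nonzero, and their kernels have slopes

$$
\sigma_1=\frac{\mu_2M_a}{M_b},\qquad \sigma_2=\frac{\sigma_1}{\mu}
$$

in $\mathbb R\cup\{\infty\}$. By (16), each $Q_i$ is nonzero. Uniqueness of factorization gives $\{s_i,\sigma_i\}=\{\tilde s_i,\tilde\sigma_i\}$, counted with multiplicity.

Since $\tilde s_1\ne s_1$, we have $\tilde s_1=\sigma_1$. If also $\tilde s_2=\sigma_2$, then $\tilde\mu=\sigma_2/\sigma_1=1/\mu>1$, which is impossible. Consequently

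$$\tilde s_2=s_2\ne\sigma_2=\tilde\sigma_2 .$$

So there is a vector on which $\theta_2$ and $\tilde\theta_2$ vanish while $\omega_2$ and $\tilde\omega_2$ do not. Evaluate $dm_-=d\tilde m_-$ on this vector. By (14), there is a constant $C\ne0$ such that

$$
\tilde D_-\tilde G_-=C\,D_-G_-\quad\text{on }(a,b).\tag{17}
$$

Near both tips $D_-\neq0$. Dividing $\tilde D_-\tilde p_-=D_-p_-$ by (17) there gives

$$\frac{\tilde p_-}{\tilde G_-}=\frac{p_-}{C\,G_-}.$$

By (8), we have $(p_-/G_-)'=-1/G_-$, and the same holds for $\tilde\Phi$. Hence $\tilde G_-=CG_-$ near both tips. At $u=a$ this gives $C=1$, and at $u=b$ it gives $\tilde\mu_2=\mu_2$. Now (17) gives $\tilde D_a=D_a$ and $\tilde D_b=D_b$. Therefore $\tilde s_1=s_1$, a contradiction.

*Step 2: $U$ is empty.* Step 1 applies to both operators, so $\omega_1=\tilde\omega_1=0$ on $U$. By (13), the form $dm_+$ is then a multiple of each of the independent forms $\theta_1$ and $\tilde\theta_1$. Hence $dm_+=0$ on $U$ for every $u\in(a,b)$.

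Take $(a,b_0)\in U$. By continuity, there is $b_2>b_0$ such that $\{a\}\times[b_0,b_2]\subset U$ and

$$D_+(u;a,b)\ne0\quad\text{whenever } b_0\le u\le b\le b_2 .$$

Choose $b_1\in(b_0,b_2)$. For each fixed $u\in(a,b_0)$, the value $m_+(u;a,b)$ is independent of $b\in[b_0,b_2]$. On the other hand, $y_+(u;a,b)$ is strictly monotone in $b$, by (12).

For $n=0,1$, Lemma 4.2 b) gives a zero $u_n$ of $D_+(\cdot;a,b_n)$, which must lie in $(a,b_0)$. Thus $y_+(u_n;a,b_n)=\alpha(u_n)$. Strict monotonicity implies that $u_0\ne u_1$ and that $D_+(u_n;a,b_2)\ne0$. However,

$$m_+(u_n;a,b_2)=m_+(u_n;a,b_n)=0 .$$

So $p_+(\cdot;a,b_2)$ vanishes at both $u_0$ and $u_1$. This contradicts Lemma 4.2 a). $\square$

Lemma 4.4 identifies the operators near each such tip up to a change of the output coordinate. The next lemma fixes the scale of that change.

**Lemma 4.5.** *Near each point of $\Delta^*$ there is a $C^2$ function $h$ with $\tilde\gamma=h(a,\gamma)$ and*

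$$
\tilde f_i(u,h)=h_u+f_i\,h_y,\qquad i=1,2.\tag{18}
$$

*Moreover, $\partial_b\tilde\gamma=\partial_b\gamma$ on $\Delta^*$.*

**Proof.** On $\Delta^*$, the derivatives $\partial_b\gamma$ and $\partial_b\tilde\gamma$ are nonzero. So $T(a,b)=(a,\gamma)$ and $\tilde T(a,b)=(a,\tilde\gamma)$ are local $C^2$ diffeomorphisms, and locally $\tilde T\circ T^{-1}(u,y)=(u,h(u,y))$. By (15), the map $T$ carries $\ker\theta_i$ to the direction $(1,f_i)$. Likewise $\tilde T$ carries $\ker\tilde\theta_i$ to $(1,\tilde f_i)$. Lemma 4.4 therefore gives (18).

Fix the loop $(a,b)$. By (18) and uniqueness, $\tilde y_+(u)=h(u,y_+(u))$ for $u\ge a$ close to $a$. Put $\ell(u)=h_y(u,y_+(u))$. Subtracting the two equations in (18) gives $\tilde D_+=\ell D_+$. Since $m_+=\tilde m_+$ and $D_+\ne0$ near $a$, we obtain $p_+=\ell\,\tilde p_+$ there.

Differentiating (18) in $y$ gives $\ell'=(\partial_y\tilde f_1-\partial_yf_1)\,\ell$ along the two rising branches. Using (8) for $\tilde\Phi$, we find

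$$
p_+'=\ell'\tilde p_++\ell\,\tilde p_+'=-(\partial_yf_1)\,p_+-\ell .
$$

Comparison with (8) for $\Phi$ shows that $\ell=1$. Hence $\partial_b\tilde\gamma=h_y(a,\gamma)\,\partial_b\gamma=\partial_b\gamma$. $\square$

We can now prove the main result. Let $\Omega\subseteq I\times\mathbb R$ be the closure of the union of all simple loops of $\Phi$.

**Proposition 4.6.** *Let $\Phi$ and $\tilde\Phi$ satisfy (B) and have the same area for every two-peak cycle in $I$. Put $r=\tilde\alpha-\alpha$. Then*

$$
\tilde f_i\big(u,y+r(u)\big)=f_i(u,y)+r'(u),\qquad (u,y)\in\Omega,\quad i=1,2 .
$$

*In particular, $\tilde y_\pm(u;a,b)=y_\pm(u;a,b)+r(u)$ for every $(a,b)\in\Delta$.*

**Proof.** By Lemma 4.5 and continuity, $\partial_b\tilde\gamma=\partial_b\gamma$ on the closure of $\Delta^*$ in $\Delta$. Outside this closure, Lemma 4.2 e) gives $D_b=\tilde D_b=0$, so both derivatives vanish. Thus $\tilde\gamma-\gamma$ does not depend on $b$. Letting $b\downarrow a$ and using Lemma 4.2 c), we obtain

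$$\tilde\gamma(a,b)=\gamma(a,b)+r(a).$$

Each function $h$ in Lemma 4.5 is therefore equal to $y+r(u)$. So (18) is the identity (4) at the left tip of every loop in $\Delta^*$. By Lemma 4.2 e) and continuity, (4) holds at every left tip outside $\mathcal A$. By reflection, it holds at every right tip outside $\mathcal A$. Lemma 4.2 d) extends it to all points of simple loops outside $\mathcal A$.

It remains to consider a point $(c,\alpha(c))$. If it is a limit of tips outside $\mathcal A$, then (4) holds there by continuity. Otherwise, Lemma 4.2 c) shows that $D_a=D_b=0$ for all $(a,b)\in\Delta$ near $(c,c)$. For these loops $\gamma=\alpha(a)$ and $\theta_1=\theta_2=0$. So (15) gives $f_i(c,\alpha(c))=\alpha'(c)$. By Lemma 4.3, the same reasoning applies to $\tilde\Phi$, and gives $\tilde f_i(c,\tilde\alpha(c))=\tilde\alpha'(c)$. Hence (4) holds at this point too.

By continuity, (4) holds on $\Omega$. It follows that $y_\pm+r$ form a steady loop of $\tilde\Phi$, and uniqueness gives the last claim. $\square$

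**Corollary 4.7.** *Let $\Phi$ and $\tilde\Phi$ satisfy (B), with real analytic fields on $I\times\mathbb R$. Suppose that some simple loop of $\Phi$ has nonzero area. Then the following statements are equivalent.*

*a) The operators have the same two-peak areas.*

*b) The operators have the same areas for all cycles.*

*c) The operators differ by a shear on the whole of $I\times\mathbb R$.*

**Proof.** Clearly c) implies b), and b) implies a). Assume a). By Lemma 4.2 e), the set $\Delta^*$ is nonempty. The map $(a,b)\mapsto(a,\gamma)$ is open on it, so $\Omega$ has interior points. The function $r$ is analytic by the implicit function theorem. Hence (4) extends from $\Omega$ to $I\times\mathbb R$. $\square$

The assumption of a nonzero area is needed. For every $K>0$, the fields $f_1=-Ky$ and $f_2=Ky$ give zero area for all cycles.

### D. Counter-examples with simple inputs

We now show that the second peak cannot be dispensed with.

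**Proposition 4.8.** *Let $\Phi$ satisfy (B) with $C^\infty$ fields. Let $J$ be a bounded open interval with $\bar J\subset I$, and suppose that some simple cycle in $J$ has nonzero area. Then there is a nonempty open set $V\subset\mathbb R^2$ with the following property. To every $\chi\in C_c^\infty(V)$ of sufficiently small $C^1$ norm corresponds an operator $\Phi_\chi$ on $J$, with $C^\infty$ fields satisfying (B), such that $\Phi_0=\Phi$ and:*

*a) all the $\Phi_\chi$ have the same simple loop areas in $J$;*

*b) if $\chi\ne\hat\chi$, no shear carries all simple loops of $\Phi_\chi$ to those of $\Phi_{\hat\chi}$.*

**Proof.** For $(u,y)\in\bar J\times\mathbb R$, follow the rising solution through $(u,y)$ to $\sup J$, and call its final value $H_1(u,y)$. Follow the falling solution to $\inf J$, and call its final value $H_2(u,y)$. These functions are smooth, with $\partial_yH_i>0$ and $dH_i=\partial_yH_i\,(dy-f_i\,du)$. Thus

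$$
dH_1\wedge dH_2=\Lambda\,dy\wedge du,\qquad \Lambda=D\,\partial_yH_1\,\partial_yH_2 .
$$

Put $H=(H_1,H_2)$, and let $V$ consist of the points $H(a,\gamma(a,b))$ with $(a,b)\in\Delta^*\cap J^2$. This set is nonempty by Lemma 4.2 e), applied on $J$. It is open because $\partial_b\gamma\ne0$ and $\Lambda\ne0$ at these tips.

By Lemma 4.2 b) and (3), all simple loops in $J$ lie in a band $|y|<R$. Choose $\eta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-R,R]$, and set

$$
\psi(u,y)=\int_0^y\eta(s)\,\chi\big(H(u,s)\big)\,\Lambda(u,s)\,ds,\qquad h=y+\psi .
$$

For small $\chi$, each $h(u,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Define the fields $\tilde f_i$ of $\Phi_\chi$ by (18). Then

$$
(\partial_y\tilde f_i)(u,h)=\partial_yf_i+\frac{\psi_{uy}+f_i\,\psi_{yy}}{1+\psi_y}.
$$

The last term is supported in the compact set $\bar J\times\operatorname{supp}\eta$, and it tends uniformly to zero with the $C^1$ norm of $\chi$. So $\Phi_\chi$ satisfies (B) for small $\chi$, with anhysteresis function $h(u,\alpha(u))$. Its steady loops are the images under $h$ of those of $\Phi$.

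To prove a), we must show that $\oint\psi\,du=0$ on every simple loop of $\Phi$ in $J$. Choose a smooth function $X$ on $\mathbb R^2$ whose derivative in the first variable is $\chi$. On the rectangle $J\times(-R,R)$,

$$
d(\psi\,du)=\chi(H)\,dH_1\wedge dH_2=d\big(X(H)\,dH_2\big).
$$

Hence $\oint\psi\,du=\oint X(H)\,dH_2$. The falling branch contributes zero, because $H_2$ is constant on it. On the rising branch $H_1$ is constant, and $H_2$ has the same value at both ends. So this branch contributes zero as well.

To prove b), suppose that such a shear exists, and let $\hat\psi$ correspond to $\hat\chi$. Then $(\psi-\hat\psi)(a,\gamma(a,b))$ is independent of $b$. Differentiating in $b$ gives

$$(\chi-\hat\chi)(H)\,\Lambda\,\partial_b\gamma=0$$

at every left tip. Hence $\chi=\hat\chi$ on $V$. $\square$

By Corollary 3.2, all the $\Phi_\chi$ have crossings at the same input values, with wings of the same orientations and areas. By Proposition 4.6, any two of them are distinguished by some two-peak area.

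### E. Examples

For the operators (6), one invisible deformation is explicit. By (7), every simple loop satisfies

$$
\oint(y-\alpha(u))^2\,du=\int_a^b g\,(z_++z_-)\,du=-\int_a^bgg'\,du=0 .
$$

So replacing the output $y$ by $y+\varepsilon(y-\alpha(u))^2$ changes no simple loop area. The butterfly examples of [9] have polynomial fields. By Corollary 4.7, their two-peak areas determine them up to a shear among all analytic operators satisfying (B).

Simple inputs also fail for analytic fields on $I=\mathbb R$. Fix $0<\lambda<1$, put $F(u)=e^{\lambda u}$, and consider

$$
f_{1,2}=F(u)\mp y,\qquad \tilde f_{1,2}=F(u)+(\lambda\mp1)\,y .
$$

Both operators satisfy (B) with anhysteresis function zero, so they do not differ by a shear. The gap of the first solves $g-g''=2F$. For the second, $x=\tilde y/F$ solves $x_\pm'=1\mp x_\pm$. Its gap is therefore $Fg_0$, where $g_0-g_0''=2$. Both $g$ and $g_0$ vanish at $a$ and $b$, so integration by parts gives

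$$
2W(a,b)=\int_a^bg\,(g_0-g_0'')\,du=\int_a^bg_0\,(g-g'')\,du=2\tilde W(a,b).
$$

Finally, consider the Dahl model $f_{1,2}=1\mp y$ on $I=\mathbb R$. Here $\zeta=-\gamma=\tanh\frac{b-a}2$, so $\Omega$ is the whole invariant strip $|y|\le1$. By Proposition 4.6, any operator satisfying (B) with the same two-peak areas agrees with this model on that strip, up to a shear.

## V. CONCLUSIONS

Under (A), the signed areas of simple loops determine the input values at which a Duhem butterfly crosses itself, and the orientation and area of each wing. They do not determine the operator. Under (B), the areas for two-peak inputs determine both fields up to a shear on the region swept by the simple loops. For analytic fields with a nonzero simple loop area, they do so everywhere.

These results use exact areas for a continuum of inputs, and we have not proved a stability estimate for finite or noisy data. For fields that are only $C^2$, we make no claim outside the swept region. Bouc–Wen models that satisfy Babuška's conditions are covered by Section III, but they do not satisfy (B).
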